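# On the Structural Stability of Local Nash Equilibria in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ratliff, Burden and Sastry that non-degenerate differential Nash equilibria are isolated and structurally stable, on finite-dimensional or Banach manifolds. The proof rests on one exact formula for the displacement of an equilibrium. It does not use the inverse function theorem, the implicit function theorem, or differentiability of the evaluation map. One clause of the original statement needs correction: for $C^2$ costs the equilibrium is a $C^1$ function of the game, and an example shows that it need not be $C^2$. We recover $C^2$ dependence for $C^3$ costs.

## I. Introduction

The costs of competing agents in an engineered system are seldom known exactly. An equilibrium computed from a model is therefore informative only if nearby models have an equilibrium close to it. We study this question for finitely many players whose strategies lie in smooth manifolds, with no convexity assumed.

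Ratliff, Burden and Sastry [1] showed that a non-degenerate differential Nash equilibrium is an isolated strict local Nash equilibrium. Their main theorem [1, Thm. 3] adds that it persists, uniquely and differentiably, under all small perturbations of the costs; see also [2]. Their proof first obtains differentiability of the first-order conditions, jointly in the game and the strategy, from a theorem on evaluation maps. It then applies the implicit function theorem over a function space. Both tools are quoted from [3]. Implicit function arguments also underlie later versions for zero-sum games [4] and nonholonomic gradient play [5]. Constrained finite-dimensional games have been treated by variational methods [6], [7].

In contrast, we use the fact that the first-order conditions $\omega_g(x)=0$ are *linear in the game* $g$. If $x$ and $y$ are equilibria of games $g$ and $h$, subtracting their first-order conditions gives

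$$y-x=-L^{-1}\omega_{h-g}(x),$$

where $L$ is an average of Jacobians. The formula has no remainder term. It yields uniqueness, Lipschitz dependence and continuous differentiability together. The only estimate behind it is that all the Jacobians lie in one ball of operators, and the same ball supplies the players' second-order conditions.

The ingredients are classical. Rosen [8] integrated the Jacobian of a game along segments to prove uniqueness, and convex sets of invertible matrices appear in Clarke [9]. Our existence step is Newton's iteration with a frozen derivative, as in Graves [10] and in the usual proofs of the inverse function theorem. Reading a derivative from an exact difference formula is Carathéodory's idea. The closest work in method is that of Arora, Browne and Daners [11], who use this idea to prove differentiable dependence of fixed points on parameters. Our contribution is to show that, by linearity in the game, structural stability follows directly, without a general theorem on parameter dependence.

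We prove every assertion of [1, Thm. 3] except one, which is false. That theorem states that the equilibrium is a $C^2$ function on a neighborhood in the space of $C^2$ games. We prove that it is $C^1$, show that $C^2$ can fail, and prove the $C^2$ conclusion for $C^3$ games. All references to [1] are to its arXiv version.

Section II fixes the setting. Section III proves strictness and isolation, and Section IV proves structural stability. A running example becomes the counterexample in Section V. Section VI compares the proofs, and the Appendix records the elementary calculus we use.

## II. Game Formulation

Player $i\in\{1,\dots,n\}$ chooses a strategy in a smooth manifold $M_i$ modeled on a Banach space $E_i$, of finite or infinite dimension. Put $M=\prod_i M_i$. A *game* is a map $g=(g_1,\dots,g_n)\in C^2(M,\mathbb R^n)$, and player $i$ minimizes $g_i$.

**Definition 1.** A point $x\in M$ is a *local Nash equilibrium* of $g$ if each $x_i$ is a local minimizer of $g_i$ with the other strategies held fixed. It is *strict* if each of these local minima is strict.

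All our arguments take place near one point $u\in M$. By a product chart we identify $u$ with the origin of $E=\prod_i E_i$, which carries the maximum norm. We regard each $E_i$ as a subspace of $E$. Throughout, $W$ is an open ball about $0$ contained in the chart.

The *differential game form*, which [1] attributes to Stein, and its Jacobian are

$$\omega_g(x)v=\sum_{i=1}^n D_ig_i(x)v_i,\qquad J_g(x)=D\omega_g(x)\in\mathcal L(E,E^*).$$

Both are linear in $g$. The Jacobian is written $d\omega$ in [1]. For $L\in\mathcal L(E,E^*)$ we write $L(v,w)=(Lv)w$. Thus, for $v\in E_i$,

$$\frac{d}{dt}g_i(x+tv)=\omega_g(x+tv)v,\qquad \frac{d^2}{dt^2}g_i(x+tv)=J_g(x+tv)(v,v).\tag{1}$$

**Definition 2** ([1]). A point $x$ is a *differential Nash equilibrium* of $g$ if $\omega_g(x)=0$ and, for some $\alpha>0$,

$$J_g(x)(v,v)=D^2_{ii}g_i(x)(v,v)\ge\alpha\|v\|^2\qquad\text{for all } i \text{ and all } v\in E_i.$$

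It is *non-degenerate* if, in addition, $J_g(x):E\to E^*$ is an isomorphism.

These properties do not depend on the chart; see (A4) in the Appendix.

No topology on games is specified in [1]. We measure a $C^k$ perturbation $\zeta$, for $k=2,3$, by

$$|\zeta|_k=\max_{0\le j<k}\ \sup_{x\in W}\|D^j\omega_\zeta(x)\|,$$

and write $X_k$ for the seminormed space of $C^k$ games with $|\zeta|_k<\infty$.

This choice covers the usual ones. For small $W$, any norm that controls $k$ derivatives uniformly near $u$ dominates $|\cdot|_k$ up to a constant. Open sets and differentiable maps for $|\cdot|_k$ therefore remain so for that norm. Examples are the $C^k$ norm on a compact manifold and the uniform $C^k$ norm on an open subset of a Banach space. On any finite-dimensional $M$, again for small $W$, the $|\cdot|_k$-balls are open in both the compact-open and the Whitney $C^k$ topologies.

**Example 1 (Two Thermostats).** Two neighbors choose temperatures $u_1,u_2\in\mathbb R$ at costs

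$$f_1=u_1^2-u_1u_2,\qquad f_2=\tfrac12u_2^2-u_1u_2.$$

Then

$$\omega_f=(2u_1-u_2,\ u_2-u_1),\qquad J_f=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},$$

so the origin is a non-degenerate differential Nash equilibrium. ∎

## III. Characterization of Local Nash Equilibria

We first relate the two notions of equilibrium. One-variable calculus suffices in every dimension.

**Theorem 1** (cf. [1, Prop. 1, Thm. 1]). *Every local Nash equilibrium of $g$ is a zero of $\omega_g$. Every differential Nash equilibrium is a strict local Nash equilibrium.*

*Proof.* At a local Nash equilibrium $x$, the first derivative in (1) vanishes at $t=0$ for all $i$ and $v\in E_i$. Hence $\omega_g(x)=0$.

At a differential Nash equilibrium $x$, choose a ball about $x$ on which $\|J_g-J_g(x)\|<\alpha$. Let $x+v$ lie in this ball, with $0\ne v\in E_i$. The first derivative in (1) vanishes at $t=0$, and the second is positive on $[0,1]$. Hence $g_i(x+v)>g_i(x)$. ∎

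To compare two points $x,y\in W$, we average the Jacobian between them. By the fundamental theorem of calculus,

$$\omega_g(y)-\omega_g(x)=L_g(x,y)(y-x),\qquad L_g(x,y):=\int_0^1J_g\big(x+t(y-x)\big)\,dt.\tag{2}$$

From now on, $u=0$ is a non-degenerate differential Nash equilibrium of a game $f$. Put $A=J_f(0)$ and fix $c>0$ so small that

$$\|A^{-1}\|\le\frac1{2c},\qquad A(v,v)\ge2c\|v\|^2\quad\text{for all } i \text{ and all } v\in E_i.$$

Let $\mathcal K=\{L:\|L-A\|\le c\}$. By the geometric series (A1) and the triangle inequality, every $L\in\mathcal K$ is invertible and satisfies

$$\|L^{-1}\|\le\frac1c,\qquad L(v,v)\ge c\|v\|^2\quad\text{for all } i \text{ and all } v\in E_i.\tag{3}$$

**Lemma 1.** *Suppose $J_g(W)\subset\mathcal K$. Then $L_g(x,y)\in\mathcal K$ for all $x,y\in W$. Any zero of $\omega_g$ in $W$ is a non-degenerate differential Nash equilibrium and is the only local Nash equilibrium of $g$ in $W$.*

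*Proof.* Averaging preserves the inequality $\|J_g-A\|\le c$. So $L_g(x,y)$ lies in $\mathcal K$ and is invertible, and (2) shows that $\omega_g$ is injective on $W$. By (3), a zero of $\omega_g$ in $W$ satisfies all of Definition 2. By Theorem 1, it is a local Nash equilibrium, and any other one in $W$ would be a second zero. ∎

**Theorem 2** ([1, Thm. 2]). *A non-degenerate differential Nash equilibrium is an isolated strict local Nash equilibrium.*

*Proof.* By continuity, $J_f(W)\subset\mathcal K$ for small $W$. Apply Lemma 1 and Theorem 1. ∎

## IV. Structural Stability

We now let the game vary. To recognize derivatives we use Carathéodory's criterion (see [11]).

**Lemma 2.** *Let $F$ be a map from an open subset of a seminormed space into a normed space. Suppose that $F(q)-F(p)=S(p,q)(q-p)$, where the bounded linear operator $S(p,q)$ is continuous in $(p,q)$ for the operator norm. Then $F$ is $C^1$ and $DF(p)=S(p,p)$.*

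*Proof.* We have $F(q)-F(p)-S(p,p)(q-p)=\big(S(p,q)-S(p,p)\big)(q-p)=o(\|q-p\|)$, and $S(p,p)$ is continuous in $p$. ∎

**Theorem 3 (Structural Stability).** *Let $u$ be a non-degenerate differential Nash equilibrium of $f\in C^2(M,\mathbb R^n)$, with $c$ as above. Let $W$ be the ball about $u$ of any sufficiently small radius $r$, and put*

$$U=\{g\in C^2(M,\mathbb R^n):|g-f|_2<cr\}.$$

*(i) Each $g\in U$ has exactly one local Nash equilibrium $\sigma(g)$ in $W$. This point is also the unique non-degenerate differential Nash equilibrium of $g$ in $W$.*

*(ii) The map $\sigma:U\to W$ is $(1/c)$-Lipschitz and continuously Fréchet differentiable, with*

$$D\sigma(g)\zeta=-J_g(\sigma(g))^{-1}\,\omega_\zeta(\sigma(g)).\tag{4}$$

*(iii) If $f$ is $C^3$, then $\sigma$ is $C^2$ on $U\cap(f+X_3)$ with respect to $|\cdot|_3$.*

*Proof.* Take $r\le\frac12$ so small that $\|J_f-A\|\le c/2$ on $W$. Then every $g\in U$ satisfies $J_g(W)\subset\mathcal K$ and $\|\omega_g(0)\|<cr$.

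(i) By Lemma 1 and Theorem 1, it suffices to find a zero of $\omega_g$ in $W$. Put $b=\|\omega_g(0)\|$, $x_0=0$ and $x_{j+1}=x_j-A^{-1}\omega_g(x_j)$. We claim that

$$\|x_j\|\le(1-2^{-j})\,b/c,\qquad\|\omega_g(x_j)\|\le2^{-j}b.$$

This holds for $j=0$. If it holds for $j$, then $\|x_{j+1}-x_j\|\le2^{-j-1}b/c$. This gives the first bound for $j+1$, so $x_{j+1}\in W$. The second bound follows from (2):

$$\|\omega_g(x_{j+1})\|=\big\|\big(L_g(x_j,x_{j+1})-A\big)(x_{j+1}-x_j)\big\|\le2^{-j-1}b.$$

The steps are summable, so $x_j$ converges to a zero of $\omega_g$ of norm at most $b/c<r$.

(ii) Define $e(x)\in\mathcal L(X_2,E^*)$ by $e(x)\zeta=\omega_\zeta(x)$. The definition of $|\cdot|_2$ and (2) give $\|e(x)\|\le1$ and $\|e(x)-e(y)\|\le\|x-y\|$.

Let $g,h\in U$, and put $x=\sigma(g)$ and $y=\sigma(h)$. Since $\omega_h(y)=0=\omega_g(x)$, linearity in the game turns (2) into $L_h(x,y)(y-x)=-\omega_{h-g}(x)$. That is,

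$$\boxed{\ \sigma(h)-\sigma(g)=S(g,h)(h-g),\qquad S(g,h)=-L_h(x,y)^{-1}e(x).\ }\tag{5}$$

By (3), $\|S\|\le1/c$, so $\sigma$ is $(1/c)$-Lipschitz. The operator $L_h(x,y)$ is $1$-Lipschitz in $h$, and it is continuous in $(x,y)$ by (A2). Hence it is jointly continuous. Since $\sigma$, $e$ and inversion are continuous, so is $S$. Lemma 2 now shows that $\sigma$ is $C^1$ with $D\sigma(g)=S(g,g)$, which is (4).

(iii) Work in $X_3$. Since $|\cdot|_3\ge|\cdot|_2$, the map $S$ is still continuous. Put $H(g)=J_g(\sigma(g))$, so that $D\sigma(g)=-H(g)^{-1}e(\sigma(g))$. Inversion and $\sigma$ are $C^1$, so by the chain and product rules it suffices to show that $e$ and $H$ are $C^1$. For all $x,y\in W$,

$$\big(e(y)-e(x)\big)\zeta=L_\zeta(x,y)(y-x).$$

For $x=\sigma(g)$ and $y=\sigma(h)$, formula (5) gives

$$H(h)-H(g)=J_{h-g}(x)+\Big(\int_0^1DJ_h\big(x+t(y-x)\big)\,dt\Big)S(g,h)(h-g).$$

Because $\|J_\zeta(x)-J_\zeta(x')\|\le|\zeta|_3\|x-x'\|$, the bounded operators $\zeta\mapsto J_\zeta(x)$ and $\zeta\mapsto L_\zeta(x,y)$ are Lipschitz in $(x,y)$ for the operator norm. The last integral is $1$-Lipschitz in $h$ and continuous in $(x,y)$, as $L_h$ was. Lemma 2 therefore applies to both identities. ∎

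The parameterized form of structural stability needs no separate argument.

**Proposition 1** ([1, Prop. 2]). *For any $\zeta\in C^2(M,\mathbb R^n)$ there is a neighborhood $W$ of $u$ in which $f+s\zeta$ has a unique non-degenerate differential Nash equilibrium for all small $s\in\mathbb R$.*

*Proof.* Since $\omega_\zeta$ and $J_\zeta$ are continuous, $|\zeta|_2<\infty$ for small $W$. Then $f+s\zeta\in U$ for small $s$. ∎

**Example 1 (Two Thermostats: A Stability Margin).** Here $A^{-1}=\begin{bmatrix}1&1\\1&2\end{bmatrix}$ has norm $2$ as a map $E^*\to E$, so we may take $c=\frac14$ and $r=\frac12$. Every perturbation with $|\zeta|_2<\frac18$ leaves exactly one local Nash equilibrium in $(-\frac12,\frac12)^2$. It lies within $4|\zeta|_2$ of the origin. ∎

## V. Inducing a Nash Equilibrium

A planner who adds a small incentive $\zeta$ to the costs moves the equilibrium, to first order, according to (4). The next example shows that a second derivative need not exist, even when the nominal game and the incentive are smooth.

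**Example 1 (Two Thermostats: Failure of $C^2$ Dependence).** Give the first player a modeling error of size $\varepsilon>0$ and a subsidy at rate $s$:

$$g^{\varepsilon,s}=\Big(f_1+\frac\varepsilon3|u_1|^3-su_1,\ \ f_2\Big).$$

These are $C^2$ games. The only zero of the game form is $(t,t)$, where $t=t(s)$ solves $t+\varepsilon t|t|=s$. Hence

$$t'(s)=\frac1{1+2\varepsilon|t(s)|}=\frac1{\sqrt{1+4\varepsilon|s|}},$$

which is not differentiable at $s=0$.

To remove any ambiguity about the topology, multiply all costs by a fixed smooth cutoff of small support that equals $1$ near the origin. We may then regard them as games on the torus $M=S^1\times S^1$, where $C^2(M,\mathbb R^2)$ is a Banach space.

Suppose that, for some open neighborhoods $U$ of $f$ and $W$ of the origin, a $C^2$ map $\sigma:U\to W$ selects the unique non-degenerate differential Nash equilibrium in $W$. Fix $\varepsilon>0$ with $g^{\varepsilon,0}\in U$. The origin is such an equilibrium of $g^{\varepsilon,0}$, so $\sigma(g^{\varepsilon,0})=0$. By continuity, $\sigma(g^{\varepsilon,s})=(t(s),t(s))$ for small $s$. Since $s\mapsto g^{\varepsilon,s}$ is affine, $t$ is then $C^2$ near $0$, a contradiction. ∎

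Thus the $C^2$ clause of [1, Thm. 3] does not hold as printed, and $C^1$ cannot be replaced by $C^2$ in Theorem 3(ii). The existence, uniqueness and persistence claims of [1] are unaffected.

## VI. Discussion

The proofs in [1] are brief because their analytic content is quoted from general theorems. The table shows what takes the place of each.

| Conclusion | Tool in [1] | Argument here |
|---|---|---|
| Strict local optimality | Separate optimality theorems in finite and infinite dimension | The one-variable formulas (1) |
| Isolation | Inverse function theorem | Identity (2) |
| Persistence | Implicit function theorem over a function space | An iteration in $E$ that halves the residual |
| Differentiable dependence | Differentiability of the evaluation map, then the implicit function theorem | Identity (5) |
| Second-order conditions after perturbation | A further shrinking of the neighborhood, with definiteness left implicit | The bounds (3) |

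The neighborhoods are chosen once, and the space of games is never required to be complete. The argument also gives an explicit stability margin and a Lipschitz constant, and its existence step computes the perturbed equilibrium at a geometric rate.

## Appendix: Mathematical Preliminaries

Besides the chain and product rules, we use the following facts.

**(A1) Inverses.** Let $A$ be an isomorphism of Banach spaces, and suppose $\|A^{-1}\|\,\|L-A\|\le\frac12$. Then $L$ has the inverse $\sum_{j\ge0}\big(A^{-1}(A-L)\big)^jA^{-1}$, of norm at most $2\|A^{-1}\|$. With this local bound, the identity

$$L_2^{-1}-L_1^{-1}=-L_2^{-1}(L_2-L_1)L_1^{-1}$$

shows that inversion is continuous. By Lemma 2, the same identity then shows that it is $C^1$.

**(A2) Integrals.** A continuous function from $[0,1]$ to a Banach space has a Riemann integral. The norm of the integral is at most the supremum of the norm of the integrand, and the fundamental theorem of calculus holds. If $F(t,p)$ is jointly continuous, compactness of $[0,1]$ gives $\sup_t\|F(t,q)-F(t,p)\|\to0$ as $q\to p$. Hence $\int_0^1F(t,p)\,dt$ is continuous in $p$.

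**(A3) Seminorms.** Operator norms and Fréchet derivatives on $X_k$, or on its translate $f+X_k$, are defined by the usual inequalities. Equivalently, one may pass to the normed quotient by $\{\zeta:|\zeta|_k=0\}$, since every map in the proof of Theorem 3 depends on a game only through its game form on $W$.

**(A4) Change of chart.** If $\theta=\theta_1\times\dots\times\theta_n$ is a transition map between product charts, then $\omega_{g\circ\theta}(z)v=\omega_g(\theta(z))\,D\theta(z)v$. So zeros of the game form correspond. At a zero, differentiation gives

$$J_{g\circ\theta}(z)(v,w)=J_g(\theta(z))\big(D\theta(z)v,\,D\theta(z)w\big).$$

Since $D\theta(z)$ is a block-diagonal isomorphism, Definition 2 does not depend on the chart.
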